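\documentclass[preprint,1p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{On the optimal aggregation of an infeasible linear Diophantine system and on the complexity of finding it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many rational combinations of the equations $Ax=b$ are needed to show that they have no solution in $\Z^n_+$? We give an exact formula in terms of finite abelian groups attached to the faces of the cone generated by $A$. For $n\ge2$ the worst case is exactly $\lfloor n/2\rfloor$, and this many combinations can be found in polynomial time. We also prove that the minimum, which is easy to compute for feasible systems, is hard in general. For every fixed number $m\ge3$ of equations, it is $\Sigma_2^p$-hard to tell whether two combinations suffice or $m$ are needed. Deciding whether three equations in nineteen variables can be aggregated into two is NP-complete.
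\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $A\in\Z^{m\times n}$ of rank $m$, $b\in\Z^m$ and $T\in\Q^{k\times m}$, we compare the systems
\[
(F)=\left\{\begin{array}{l}Ax=b\\ x\in\Z^n_+\end{array}\right.
\qquad\text{and}\qquad
(F_T)=\left\{\begin{array}{l}TAx=Tb\\ x\in\Z^n_+.\end{array}\right.
\]
Following Poirion, Vu and Liberti \cite{PVL}, we call $T$ a \emph{strong aggregation matrix} of size $k$ if $(F_T)$ has no other solutions than those of $(F)$. We write $\sigma(F)$ for the least size of such a matrix.

If $(F)$ is infeasible, $\sigma(F)$ is the least number of combinations of its equations that are already contradictory. With variables in $\R^n_+$, one combination would be enough by Farkas' lemma. With variables in $\Z^n$, one would also be enough, by Kronecker's theorem \cite[Corollary 4.1a]{Schrijver}. To see what happens in $\Z^n_+$, take $q\in\{2,3\}$ and
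\[
(F^q)=\left\{\begin{array}{l}
y_1+2z_1-2z_0=1\\
y_2+qz_2-qz_0=1\\
y_0+y_1+y_2=1\\
(y,z)\in\Z^6_+.
\end{array}\right.
\]
Both systems are infeasible, since the first two equations force $y_1,y_2\ge1$. For $q=3$, these two equations can be replaced by their combination
\[
3y_1+2y_2+6(z_1+z_2-2z_0)=5,
\]
which is impossible modulo $6$ when $y_1+y_2\le1$. For $q=2$, we will see that any two combinations of the three equations have a common solution. Yet the columns generate the same cone in both cases.

In \cite{Bradley}, Bradley shows that one equation suffices when the variables have upper bounds. In \cite{Rosenberg}, Rosenberg obtains $\sigma(F)\le r+1$ without such bounds, where $r$ is the dimension of the largest subspace contained in the cone generated by $A$. In \cite{Kannan}, Kannan aggregates systems with non-negative coefficients into one equation in polynomial time. In \cite{PVL}, Rosenberg's bound is achieved in polynomial time and is stated to be the minimum. The lower bound, \cite[Lemma 4]{PVL}, assumes that $(F)$ has a solution. This assumption is necessary: $(F^3)$ has $r=2$ and $\sigma\le2$. To our knowledge, the minimum size for infeasible systems has not been studied. Other certificates of infeasibility, based on polynomial identities and on lattice-free polyhedra, are given in \cite{Lasserre} and \cite{ALW}. The structure of the set of infeasible right-hand sides is studied in \cite{HTY,Katthan,TY}.

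In this paper we determine $\sigma(F)$ for every infeasible system (Theorem~\ref{th:formula}). The idea is that, when some columns of $TA$ positively span a subspace, the corresponding variables lose their sign constraints and only congruences remain. Congruences can be merged when their moduli are coprime, as in $(F^3)$, but not in general. What is left to count is the number of generators of a finite abelian group. We deduce three further results.
\begin{itemize}
\item An infeasible system in $n\ge2$ variables can be aggregated, in polynomial time, into at most $\lfloor n/2\rfloor$ equations. This bound is attained for every $n$ (Theorem~\ref{th:weak} and Proposition~\ref{prop:sharp}).
\item For every fixed $m\ge3$, distinguishing $\sigma(F)\le2$ from $\sigma(F)=m$ is $\Sigma_2^p$-hard (Theorem~\ref{th:sigma2}). Optimal aggregation is thus harder than integer programming, unless the polynomial hierarchy collapses.
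\item Deciding whether $\sigma(F)\le2$ is NP-complete for $m=3$ and $n=19$ (Theorem~\ref{th:fixed}), although systems of this size can be solved in polynomial time by Lenstra's algorithm \cite{Lenstra}.
\end{itemize}

Section~\ref{sec:formula} contains the formula. Section~\ref{sec:weak} gives the polynomial-time construction and the extremal examples, and Section~\ref{sec:hard} proves the hardness results.

\section{Notation}

The $j$th column of $A$ is $A_j$. As in \cite{PVL}, we write $\cC(A)=A\R^n_+$, $\cL(A)=A\Z^n$ and $\cL^+(A)=A\Z^n_+$. The smallest face of $\cC(A)$ is its lineality subspace $R=\cC(A)\cap(-\cC(A))$, of dimension $r$. The largest absolute value of an $m\times m$ minor of $A$ is $\Delta$. The least number of generators of an abelian group $G$ is $d(G)$, with $d(\{0\})=0$.

We will often use the following fact, which holds for every rational matrix $A$:
\begin{equation}\label{eq:unit}
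A_j\in R\quad\Longrightarrow\quad -A_j\in\cL^+(A).
\end{equation}
Indeed, $-A_j=Ay$ for some rational $y\ge0$. If $q$ is a positive integer such that $qy$ is integral, then $-A_j=A(qy)+(q-1)A_j$.

\section{Strong aggregation of infeasible systems}\label{sec:formula}

\subsection{The pointed case}

We need the known fact that one equation is enough when all the columns lie in an open half-space. The proof is the perturbation argument of \cite[Section 4.1]{PVL}, with powers of one integer in place of coprime integers.

\begin{lemma}\label{lem:pointed}
Let $D\in\Z^{p\times q}$ and $e,h\in\Z^p$, with $h^\top D_j\ge1$ for all $j$. One can compute in polynomial time a rational vector $t\ge h$ such that $t^\top D>0$ and, for $u\in\Z^q_+$, the equation $t^\top Du=t^\top e$ implies $Du=e$.
\end{lemma}
\begin{proof}
Let $a\ge1$ be an integer bounding the absolute values of the entries of $D$ and $e$. Set
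\[
M=2a(|h^\top e|+1)+1,\qquad t=h+(M^{-1},\dots,M^{-p})^\top .
\]
Since $\sum_iM^{-i}<1/(2a)$, we have $t^\top D_j>1/2$ and $|t^\top e|<|h^\top e|+1/2$. Hence $t^\top Du=t^\top e$ gives $\|u\|_1\le2|h^\top e|+1$, and $z=Du-e$ satisfies $\|z\|_\infty\le M-1$.

Suppose that $z\ne0$, and let $z_i$ be its last non-zero entry. Multiplying $t^\top z=0$ by $M^i$ shows that $M$ divides $z_i$, a contradiction.
\end{proof}

\subsection{The general case}

Let $\Phi$ be a face of $\cC(A)$. We set $\varepsilon_\Phi=0$ if $\Phi=\cC(A)$, and $\varepsilon_\Phi=1$ otherwise. Let $V_\Phi$ be the linear span of $\Phi$, and let $L_\Phi$ be the lattice generated by the columns of $A$ that lie in $\Phi$.

\begin{defi}
The group of the face $\Phi$ is $G_\Phi=(V_\Phi\cap\Z^m)/L_\Phi$. Its set of residues $X_\Phi$ is the image in $G_\Phi$ of $(-b+\cL^+(A))\cap V_\Phi$.
\end{defi}

Up to sign, the $X_\Phi$ are the finite sets used by Saito \cite{Saito} to classify $A$-hypergeometric systems. The groups are finite, and in fact
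\begin{equation}\label{eq:order}
|G_\Phi|\le\Delta .
\end{equation}
To see this, choose a basis $A'$ of $V_\Phi$ among the columns in $\Phi$, and extend it to a non-singular $m\times m$ submatrix $A''$ of $A$. Then $G_\Phi$ is a quotient of $(V_\Phi\cap\Z^m)/\cL(A')$, which embeds in $\Z^m/\cL(A'')$.

\begin{defi}
The critical number of a subset $X$ of a finite abelian group $G$ is
\[
c(G,X)=\min\{d(G/K)\mid K\text{ is a subgroup of }G,\ K\cap X=\emptyset\}.
\]
It is $+\infty$ if $0\in X$.
\end{defi}

For $G=(\Z/p\Z)^r$ with $p$ prime, this is the critical exponent of Crapo and Rota \cite{CR}. Observe that $c(G,X)=0$ exactly when $X$ is empty.

We first turn a subgroup into an aggregation matrix.

\begin{lemma}\label{lem:UB}
Given a face $\Phi$ and generators of a subgroup $K$ of $G_\Phi$, one can compute in polynomial time a matrix $T$ of size $\varepsilon_\Phi+d(G_\Phi/K)$ with the following property. For every solution $x$ of $(F_T)$, the vector $Ax-b$ lies in $V_\Phi$ and its class lies in $K$.
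\end{lemma}
\begin{proof}
Let $\Lambda\subseteq V_\Phi\cap\Z^m$ be the preimage of $K$, and let $v=\dim V_\Phi$. Using the Smith normal form \cite{KB}, we compute a unimodular matrix $U$ and positive integers $s_i$, with $s_{i+1}$ dividing $s_i$, such that
\[
U\Lambda=s_1\Z\times\dots\times s_v\Z\times\{0\}^{m-v}.
\]
Then $s_i>1$ exactly for $i\le d$, where $d=d(G_\Phi/K)$. We put the first $d$ rows of $U$ in $T$.

If $\Phi\ne\cC(A)$, we add one more row. Let $W$ consist of the last $m-v$ rows of $U$, so that $\ker W=V_\Phi$. A linear form exposing $\Phi$ vanishes on $V_\Phi$, and hence factors through $W$. By linear programming, we can therefore find an integer vector $h$ with $h^\top WA_j\ge1$ for all $A_j\notin\Phi$. Apply Lemma~\ref{lem:pointed} to these columns $WA_j$ and to $e=Wb$, and add the row $t^\top W$ to $T$. The other columns of $WA$ are zero, so this row forces $W(Ax-b)=0$.

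If $x$ solves $(F_T)$, the first $d$ and the last $m-v$ entries of the integer vector $U(Ax-b)$ vanish. Since $s_i=1$ for $d<i\le v$, we obtain $Ax-b\in\Lambda$.
\end{proof}

The next lemma shows that no other construction does better.

\begin{lemma}\label{lem:LB}
If $(F_T)$ is infeasible, then $\operatorname{rank}T\ge\varepsilon_\Phi+c(G_\Phi,X_\Phi)$ for some face $\Phi$ of $\cC(A)$.
\end{lemma}
\begin{proof}
Let $R_T$ be the lineality subspace of $\cC(TA)$. It is a face of that cone, so $\Phi=\{y\in\cC(A)\mid Ty\in R_T\}$ is a face of $\cC(A)$. Let $Y=V_\Phi\cap\Z^m$, and let $K$ be the image of $Y\cap\ker T$ in $G_\Phi$.

\medskip\noindent{\bf Claim 1:} $K\cap X_\Phi=\emptyset$.

Otherwise $T(Ax-b+y)=0$ for some $x\in\Z^n_+$ and $y\in L_\Phi$. By \eqref{eq:unit}, applied to $TA$, we have $TL_\Phi\subseteq\cL^+(TA)$. Hence $Tb=TAx+Ty\in\cL^+(TA)$, and $(F_T)$ is feasible, a contradiction.

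\medskip\noindent{\bf Claim 2:} $\operatorname{rank}T\ge\varepsilon_\Phi+d(G_\Phi/K)$.

The group $G_\Phi/K$ is a quotient of $Y/(Y\cap\ker T)\cong TY$. Since $T$ is rational, $TY$ is a lattice of rank $\dim TV_\Phi$. Thus $d(G_\Phi/K)\le\dim TV_\Phi\le\operatorname{rank}T$. If $\Phi\ne\cC(A)$, some column satisfies $TA_j\notin R_T$. As $TV_\Phi\subseteq R_T$, the last inequality is then strict.

\medskip
The two claims give the lemma.
\end{proof}

\begin{theo}\label{th:formula}
If $(F)$ is infeasible, then
\[
\sigma(F)=\min_{\Phi}\big(\varepsilon_\Phi+c(G_\Phi,X_\Phi)\big),
\]
where $\Phi$ ranges over the faces of $\cC(A)$. Moreover, some strong aggregation matrix of size $\sigma(F)$ has polynomial encoding length.
\end{theo}
\begin{proof}
Here $T$ is strong exactly when $(F_T)$ is infeasible, so Lemma~\ref{lem:LB} gives the lower bound. If $K\cap X_\Phi=\emptyset$, the matrix of Lemma~\ref{lem:UB} makes $(F_T)$ infeasible, which gives the upper bound.

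Finally, every subgroup of $G_\Phi$ has a generating set of at most $m$ elements. These can be represented by integer points of a parallelepiped spanned by columns of $A$. With this input, the output of Lemma~\ref{lem:UB} has polynomial length.
\end{proof}

For $\Phi=\cC(A)$, the group is $\Z^m/\cL(A)$ and the only residue is the class of $-b$. A non-zero element of a finite abelian group remains non-zero in some cyclic quotient. The term of this face is therefore $1$ if $b\notin\cL(A)$, and $+\infty$ otherwise.

\begin{cor}\label{cor:one}
An infeasible system satisfies $\sigma(F)=1$ if and only if $b\notin\cL(A)$ or $b\notin\cL^+(A)+R$.
\end{cor}
\begin{proof}
The term of a proper face $\Phi$ equals $1$ exactly when $X_\Phi=\emptyset$, that is, when $b\notin\cL^+(A)+V_\Phi$. Since $R\subseteq V_\Phi$, this holds for some face if and only if it holds for $R$, which is then a proper face.
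\end{proof}

For later use, we recall the result of \cite{Rosenberg,PVL}, including the case $r=m$:
\begin{equation}\label{eq:feasible}
\sigma(F)\le\min(r+1,m),\quad\text{with equality if $(F)$ is feasible.}
\end{equation}
For the inequality when $r<m$, take the row given by Lemma~\ref{lem:UB} for $\Phi=R$ and $K=G_R$, and add $r$ rows that define an injective map on $R$. For the equality, let $T$ be strong and $(F)$ feasible. Then $\ker T\cap\cC(A)=\{0\}$, since otherwise we could add to a solution some $x\in\Z^n_+$ with $TAx=0$ and $Ax\ne0$. Hence $T$ is injective on $R$, and $TA_j\notin TR$ whenever $A_j\notin R$.

\section{Weak aggregation without upper bounds}\label{sec:weak}

We call $T$ a \emph{weak} aggregation matrix if $(F)$ and $(F_T)$ are both feasible or both infeasible. Feasibility can be preserved with a single equation if one adds new variables \cite{Kannan} or upper bounds \cite[Section 5]{PVL}. We allow neither. For an infeasible system, weak and strong aggregation are then the same. The following algorithm does not need to know whether $(F)$ is feasible.

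\begin{theo}\label{th:weak}
For every system $(F)$, one can compute in polynomial time a weak aggregation matrix whose size is either $1$ or at most
\[
\min\{\,r+1,\ n-m,\ \lfloor n/2\rfloor,\ 1+\log_2\Delta\,\}.
\]
\end{theo}
\begin{proof}
Compute a basis $Q$ of $\cL(A)$. If $Q^{-1}b$ has a non-integral entry, the corresponding row of $Q^{-1}$ is an aggregation matrix of size one for which $(F_T)$ is infeasible. Otherwise replace $(A,b)$ by $(Q^{-1}A,Q^{-1}b)$. This preserves $n$, $m$, $r$ and the family of aggregated systems, and does not increase $\Delta$. We may thus assume that $\cL(A)=\Z^m$. If $r=m$, then $(F)$ is feasible by \eqref{eq:unit}, and any row will do.

If $r<m$, apply Lemma~\ref{lem:UB} with $\Phi=R$ and $K=\{0\}$. We obtain a matrix $T$ of size $d+1$, where $d=d(G_R)$. If $x$ solves $(F_T)$, then $b\in Ax+L_R\subseteq\cL^+(A)$ by \eqref{eq:unit}. Hence $T$ is weak.

It remains to bound $d$ when $d\ge1$. Clearly $d\le r$, and \eqref{eq:order} gives $2^d\le|G_R|\le\Delta$. The non-zero subspace $R$ is positively spanned by the columns it contains, so there are at least $r+1$ of them. The other columns generate
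\[
\Z^m/L_R\cong\Z^{m-r}\times G_R,
\]
a group that needs $m-r+d$ generators. Therefore $m-r+d\le n-r-1$, that is, $d+1\le n-m$. Adding $d+1\le r+1\le m$ gives $2(d+1)\le n$.
\end{proof}

We now show that each of these bounds is attained.

\begin{prop}\label{prop:sharp}
For all integers $1\le r<m\le n-2$, there is an infeasible system with these parameters and with $\sigma(F)=\min(r+1,n-m)$. For every $k\ge2$, there is an infeasible system with $\Delta=2^{k-1}$ and $\sigma(F)=k$.
\end{prop}
\begin{proof}
For $k\ge2$, consider the following system of $k$ equations, with matrix $A^{(k)}$:
\[
(E_k)=\left\{\begin{array}{ll}
y_i+2z_i-2z_0=1, & 1\le i\le k-1,\\
y_0+y_1+\dots+y_{k-1}=k-2,\\
(y,z)\in\Z^{2k}_+.
\end{array}\right.
\]
It is infeasible because $y_1,\dots,y_{k-1}$ must be odd. The system $(E_3)$ is the system $(F^2)$ of the introduction.

\medskip\noindent{\bf Claim:} $\sigma(E_k)=k$.

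The columns of the variables $y_i$ generate $\Z^k$, so only proper faces matter in Theorem~\ref{th:formula}. The cone is a half-space. Its only proper face is $R=\R^{k-1}\times\{0\}$, and $G_R=(\Z/2\Z)^{k-1}$. For a non-zero $v\in\{0,1\}^{k-1}$, the values $y_i=1-v_i$, $y_0=\|v\|_1-1$ and $z=0$ satisfy the last equation and give the residue $v$. Hence $X_R=G_R\setminus\{0\}$ and $c(G_R,X_R)=k-1$, which proves the claim.

\medskip
Now let $k=\min(r+1,n-m)$. Add to $(E_k)$ first $r+1-k$ equations $w-z_0=0$, and then $m-r-1$ equations $w=0$, each with its own new variable $w$. There are now $m$ equations and $m+k\le n$ variables, and we repeat a column until there are $n$. Increasing all the $z_i$ by one does not affect the first $k$ equations. Consequently
\[
\cL^+(A)=\cL^+(A^{(k)})\times\Z^{r+1-k}\times\Z_+^{m-r-1},
\]
and the lineality subspace has dimension $r$. If $T$ is strong for the new system, its first $k$ columns form a strong aggregation matrix for $(E_k)$. Thus $\sigma(F)\ge k$, and Theorem~\ref{th:weak} gives equality.

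For the second statement, replace $z_0$ in the $i$th equation of $(E_k)$ by a separate variable $z_i'$. This changes neither $\cL^+(A^{(k)})$ nor $\sigma$. Halving the columns of the variables $z_i,z_i'$ gives a totally unimodular matrix, and a basis contains at most $k-1$ of these columns. Hence $\Delta=2^{k-1}$.
\end{proof}

\begin{cor}
For $n\ge2$, the largest value of $\sigma(F)$ over the infeasible systems in $n$ variables is $\lfloor n/2\rfloor$.
\end{cor}
\begin{proof}
Theorem~\ref{th:weak} gives the upper bound, which is trivially attained for $n\le3$. For $n\ge4$, take $m=r+1=\lfloor n/2\rfloor$ in Proposition~\ref{prop:sharp}.
\end{proof}

\section{Complexity of optimal aggregation}\label{sec:hard}

By Theorem~\ref{th:formula} and \eqref{eq:feasible}, we have $\sigma(F)\le k$ if and only if either $\min(r+1,m)\le k$, or $(F_T)$ is infeasible for some $T$ of polynomial length with at most $k$ rows. Integer feasibility is in NP \cite{Papa}, and it is in P when $n$ is fixed \cite{Lenstra}. We obtain the following.

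\begin{prop}\label{prop:member}
Deciding whether $\sigma(F)\le k$ is in $\Sigma_2^p$. For fixed $n$, it is in NP.
\end{prop}

For $k=1$, Corollary~\ref{cor:one} and \eqref{eq:feasible} reduce the question to one integer infeasibility test modulo $R$. It is then in coNP, and in P for fixed $n$. The first remaining case is that of three equations and $k=2$, and we will see that both bounds of Proposition~\ref{prop:member} are already tight there.

Our two reductions use the following way to prescribe the set of residues.

\begin{lemma}\label{lem:realize}
Let $D\in\Z_+^{p\times q}$ have no zero column, and let $e\in\Z^p_+\setminus\{0\}$, $P\in\Z^{r\times q}$ and $N\ge2$. Set
\[
G=(\Z/N\Z)^r,\qquad X=\{Pu\bmod N\mid Du=e,\ u\in\Z^q_+\},
\]
and assume that $0\notin X$. One can construct in polynomial time an infeasible system $(F)$, with $r+1$ equations and $q+r+3$ variables, such that $\sigma(F)=1+c(G,X)$.
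\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pointed} with $h=(1,\dots,1)^\top$ and clear denominators. This replaces $Du=e$ by an equivalent equation $a^\top u=a_0$, where $a$ and $a_0$ are positive and integral. Take
\[
(F)=\left\{\begin{array}{ll}
(Pu)_i+Nz_i-Nz_0=0, & 1\le i\le r,\\
a^\top u+2a_0w_1+3a_0w_2=a_0,\\
(u,z,w)\in\Z_+^{q+r+3}.
\end{array}\right.
\]
The last equation forces $w=0$ and $Du=e$, so $(F)$ is infeasible because $0\notin X$. The columns of $w_1$ and $w_2$ are $2b$ and $3b$, hence $b\in\cL(A)$. The only proper face of $\cC(A)$ is $R=\R^r\times\{0\}$, and $(G_R,X_R)=(G,X)$. We conclude by Theorem~\ref{th:formula}.
\end{proof}

When $N$ is a power of two, we call an element of $G=(\Z/N\Z)^r$ \emph{primitive} if it has an odd coordinate. For every subgroup $K$,
\begin{equation}\label{eq:primitive}
d(G/K)<r\quad\Longleftrightarrow\quad K\text{ contains a primitive element.}
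\end{equation}
Indeed, if $K\subseteq2G$, then $G/K$ maps onto $(\Z/2\Z)^r$. If instead some element of $K$ has an odd, hence invertible, $i$th coordinate, then the $i$th standard generator is redundant in $G/K$.

\subsection{A fixed number of equations}

We will associate a subgroup with each truth assignment of a formula, so that a primitive element lies in only a few of these subgroups, and these can be listed efficiently. Short lists play a similar role in the $\Sigma_2^p$-hardness proofs of Umans \cite{Umans}. Ours come from the standard lifting of roots modulo prime powers (see \cite{BLQ}). We prove the version that we need.

\begin{lemma}\label{lem:list}
Let $r\ge2$ and $\ell\ge1$, and let $f\in\Z[Z]$ have degree less than $r$ and at least one odd coefficient. In time polynomial in $r$, $\ell$ and the length of $f$, one can compute a set $S(f)\subseteq\{0,\dots,2^\ell-1\}$ of at most $r-1$ integers that contains every $\xi$ in this range with $f(\xi)\equiv0\pmod{2^{r\ell}}$.
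\end{lemma}
\begin{proof}
For $0\le s<2^i$, let $f_{i,s}$ be the polynomial $f(s+2^iZ)$ divided by the largest power of two that divides all its coefficients. We grow a tree from the node $(0,0)$. A node $(i,s)$ with $i<\ell$ has a child $(i+1,s+2^i\rho)$ for each root $\rho\in\{0,1\}$ of $f_{i,s}$ modulo $2$. Let $S(f)$ be the set of all $s$ such that $(\ell,s)$ is a node.

Let $\mu$ be the multiplicity of such a root $\rho$, and write $f_{i,s}(\rho+Z)=\sum_ja_jZ^j$. Then $a_\mu$ is odd. The polynomial of the child is $2^{-\nu}\sum_ja_j2^jZ^j$ for some $\nu\le\mu$, so its degree modulo $2$ is at most $\mu$. By induction, the degrees modulo $2$ sum to at most $r-1$ on each level. Hence each level has at most $r-1$ nodes, and the tree can be computed in polynomial time.

Suppose that $2^{r\ell}$ divides $f(\xi)$, and that $(i,s)$ is a node with $i<\ell$ and $\xi\equiv s\pmod{2^i}$. The power of two removed along the path to this node is at most $2^{(r-1)i}$. Thus $f_{i,s}((\xi-s)/2^i)$ is even, and the next binary digit of $\xi$ defines a child. It follows that $\xi\in S(f)$.
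\end{proof}

\begin{theo}\label{th:sigma2}
Fix $m\ge3$. Among infeasible systems with $m$ equations, it is $\Sigma_2^p$-hard to distinguish those with $\sigma(F)\le2$ from those with $\sigma(F)=m$. In particular, deciding whether $\sigma(F)\le k$ is $\Sigma_2^p$-complete for all fixed $2\le k<m$.
\end{theo}
\begin{proof}
Deciding a sentence $\exists\xi\,\forall\eta\ \varphi(\xi,\eta)$, where $\varphi$ is a Boolean formula, is $\Sigma_2^p$-complete \cite{Stockmeyer}. We read $\xi\in\{0,1\}^\ell$ as an integer in $[0,2^\ell)$. Let $r=m-1$, $N=2^{r\ell}$ and $G=(\Z/N\Z)^r$. With $g\in G$, represented by integers in $[0,N)$, we associate the polynomial $f_g=g_1+g_2Z+\dots+g_rZ^{r-1}$. Define
\[
X=\{g\text{ primitive}\mid\text{for each }\xi\in S(f_g),\text{ some }\eta\text{ makes }\varphi(\xi,\eta)\text{ false}\}.
\]

\medskip\noindent{\bf Claim 1:} $X$ can be written in polynomial time in the form required by Lemma~\ref{lem:realize}.

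By Lemma~\ref{lem:list}, membership in $X$ is certified by at most $r-1$ assignments $\eta$, and the certificate can be checked in polynomial time. We can therefore build a circuit of NAND gates that takes the bits of $g$ and of a certificate and performs this check. For each wire we introduce variables $u,\bar u$ with $u+\bar u=1$. For each gate with inputs $u,u'$ and output $u''$, we introduce $s,\bar s$ with
\[
s+\bar s=1,\qquad u+u'+2u''+s=3.
\]
These equations can be satisfied exactly when $u''=1-uu'$. A last equation sets the output wire to $1$. All coefficients are non-negative, and $g$ is a linear function of its bits. This proves the claim.

\medskip\noindent{\bf Claim 2:} $c(G,X)\le1$ if the sentence is true, and $c(G,X)=r$ otherwise.

Suppose that $\varphi(\xi,\eta)$ holds for all $\eta$. Let $K$ be the kernel of the homomorphism $g\mapsto f_g(\xi)$ from $G$ to $\Z/N\Z$. Then $G/K$ is cyclic. Every primitive $g\in K$ has $\xi\in S(f_g)$, so $K\cap X=\emptyset$. If the sentence is false, $X$ is the set of all primitive elements, and \eqref{eq:primitive} gives $c(G,X)=r$.

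\medskip
Lemma~\ref{lem:realize} now gives the hardness, and Proposition~\ref{prop:member} gives membership in $\Sigma_2^p$.
\end{proof}

\begin{cor}
Fix $m\ge3$. Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm, even with an integer programming oracle, finds a strong aggregation matrix of size less than $m$ for every system of $m$ equations with $\sigma(F)\le2$.
\end{cor}
\begin{proof}
Run such an algorithm, within its time bound, on the systems of Theorem~\ref{th:sigma2}. One more oracle call checks whether its output makes $(F_T)$ infeasible, and this distinguishes the two cases.
\end{proof}

\subsection{A fixed number of variables}

The previous reduction uses many variables to simulate a circuit. When $n$ is fixed, we use instead the fact that a subgroup of $(\Z/N\Z)^2$ containing $(z,1)$, with $z$ invertible, also contains $(1,z^{-1})$. For a suitable $N$, inversion computes a square.

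\begin{theo}\label{th:fixed}
Deciding whether a system of $3$ equations in $19$ variables satisfies $\sigma(F)\le2$ is NP-complete. It remains NP-hard on infeasible systems.
\end{theo}
\begin{proof}
Membership follows from Proposition~\ref{prop:member}. Manders and Adleman \cite{MA} prove that the following problem is NP-complete: given natural numbers $\alpha,\beta,\gamma$, is there an integer $\xi$ such that
\begin{equation}\label{eq:MA}
0\le\xi\le\gamma,\qquad \xi^2\equiv\alpha\pmod\beta\ ?
\end{equation}
We may assume that $\beta\ge2$ and $0\le\alpha<\beta$. Let $B$ be the least power of two with $B\ge\beta(\gamma^2+2)$, and let $N=B^3$. For every integer $\xi$,
\begin{equation}\label{eq:inverse}
(1-B\xi)(1+B\xi+B^2\xi^2)\equiv1\pmod N.
\end{equation}
In $G=(\Z/N\Z)^2$, let $X$ be the union of the following four sets, none of which contains $0$:
\begin{align*}
X_0&=\{(N/2,0)\},\\
X_1&=\{(B^2(1+i),B^2)\mid 1\le i\le B-1\},\\
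X_2&=\{(1-B\zeta,1)\mid \gamma+1\le\zeta\le B^2-1\},\\
X_3&=\{(1,\,1+B\zeta+B^2(\alpha+i+\beta j))\mid 0\le\zeta\le\gamma,\ 1\le i\le\beta-1,\ -1\le j\le\gamma^2\}.
\end{align*}

\medskip\noindent{\bf Claim 1:} If $c(G,X)\le1$, then \eqref{eq:MA} has a solution.

Let $K$ be a subgroup disjoint from $X$ with $G/K$ cyclic. By \eqref{eq:primitive}, it contains a primitive element $g$. If $g_2$ were even, $(N/2)g$ would lie in $X_0$. So $g_2$ is invertible, and $K$ contains an element $(z,1)$. Since $B^2(z,1)\notin X_1$, we have $z\equiv1\pmod B$. Thus $z=1-B\xi$ with $0\le\xi<B^2$, and $(z,1)\notin X_2$ gives $\xi\le\gamma$.

By \eqref{eq:inverse}, $K$ also contains $(1,1+B\xi+B^2\xi^2)$. Write $\xi^2-\alpha=i+\beta j$ with $0\le i<\beta$, so that $-1\le j\le\gamma^2$. As this element is not in $X_3$, we must have $i=0$.

\medskip\noindent{\bf Claim 2:} If $\xi$ solves \eqref{eq:MA}, then $c(G,X)\le1$.

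Let $K=\{g\in G\mid g_1=(1-B\xi)g_2\}$. The quotient $G/K$ is cyclic, and an element of $K$ is determined by either of its coordinates. The elements with second coordinate $0$, $B^2$ and $1$ are $(0,0)$, $(B^2,B^2)$ and $(1-B\xi,1)$. Hence $K$ misses $X_0$, $X_1$ and $X_2$.

The element with first coordinate $1$ is $(1,1+B\xi+B^2\xi^2)$. Suppose that it lies in $X_3$, with parameters $\zeta,i,j$. Then $\zeta\equiv\xi\pmod B$, so $\zeta=\xi$, and it follows that $\xi^2\equiv\alpha+i+\beta j\pmod B$. The two sides differ by less than $\beta(\gamma^2+2)\le B$, so they are equal. Then $\beta$ divides $i$, a contradiction.

\medskip\noindent{\bf Claim 3:} $X$ has the form required by Lemma~\ref{lem:realize}, with $q=14$.

Each $X_t$ is the image of the integer points of a box under an integral affine map, and there are five parameters in all. Introduce variables $s_0,\dots,s_3$ with $s_0+s_1+s_2+s_3=1$. For each parameter of $X_t$, with range $[\lambda,\lambda+\omega]$, introduce two variables $u,u'$ and the equation
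\[
u+u'+\omega\sum_{t'\ne t}s_{t'}=\omega .
\]
Then $u=0$ if $s_t=0$, while $u$ ranges over $\{0,\dots,\omega\}$ if $s_t=1$. In each affine map, substitute $\lambda+u$ for each parameter, and then multiply the constant term by $s_t$. The sum of the four resulting linear maps is the required $P$.

\medskip
Lemma~\ref{lem:realize} gives an infeasible system with $3$ equations and $14+2+3=19$ variables. It satisfies $\sigma(F)\le2$ if and only if \eqref{eq:MA} has a solution.
\end{proof}

Both reductions use large coefficients. For fixed $m$ this cannot be avoided unless $\mathrm{P}=\mathrm{NP}$, because Theorem~\ref{th:formula} then gives a pseudo-polynomial algorithm. There are $O(n^m)$ faces, and by \eqref{eq:order} each $G_\Phi$ has at most $\Delta^m$ subgroups. For a subgroup $K$ with preimage $\Lambda$, the condition $K\cap X_\Phi=\emptyset$ reads $b\notin\cL^+(A)+\Lambda$. This is an integer program with $m$ equations and pseudo-polynomially bounded coefficients, to which the algorithm of \cite{Papa} applies.

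When $m$ is not fixed, the problem is NP-hard even with coefficients between $-3$ and $3$. In the system of Lemma~\ref{lem:realize}, take $N=3$, $a=(1,\dots,1)^\top$ and $a_0=1$, and let $P$ be the oriented incidence matrix of a simple graph. As in \cite{CR}, a linear form on $(\Z/3\Z)^r$ that vanishes on no column of $P$ is a proper colouring. Hence $\sigma(F)\le2$ exactly when the graph is $3$-colourable.

\end{document}
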